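\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}(N)}
\DeclareMathOperator{\Pol}{Polar}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Sharp Sparsity Thresholds for the Polar Step in\\ Online Orthogonal Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An orthogonal dictionary can be learned from streaming data by running a stochastic Frank-Wolfe method over the unit spectral ball and rounding every iterate to its polar factor. The existing analysis of this scheme asserts that the rounding never worsens the objective. This paper determines when the rounding is in fact harmless, for Bernoulli-Gaussian codes of dimension $N$ and sparsity level $\theta$. The polar step is monotone in every dimension if and only if $\theta\ge2/3$. The averaged Frank-Wolfe gap of the algorithm vanishes in every dimension if and only if $\theta\ge1/2$, and in dimension $N$ the transition is at $\theta=1/2-(1+o(1))/\sqrt{2N}$. Below the transition, for every initialization and all mini-batch sizes, the iterates converge with positive probability to a wrong dictionary that is not even a critical point. The cause is an attracting $(N-1)$-dimensional manifold of spurious fixed points, which passes through a strict saddle. We establish this mechanism for general smooth objectives on the orthogonal group.
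\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{rthogonal} dictionary learning (ODL) seeks an orthogonal matrix $D$ that makes $D^Ty$ sparse for the observed data $y$. One approach is to maximize an $\ell_p$-norm with $p>2$ over the orthogonal group \cite{zhai,shen}. The resulting objectives are smooth, and for $p=4$ every local maximizer of the population objective is global \cite{boumal,jin}.

To handle streaming data, Xue and Lau \cite{xue} relax the group to its convex hull, the unit spectral ball, and consider
\begin{equation}\label{eq:P}
\underset{\|D\|\le1}{\text{minimize}}\quad F(D)=-\E\|D^Ty\|_3^3 .
\end{equation}
Their algorithm, NoncvxSFW, takes a stochastic Frank-Wolfe step with the gradient averaging of \cite{mokhtari} and then replaces the iterate by its polar factor. Their convergence theorem \cite[Theorem 3]{xue} rests on the claim that $F(\Pol(D))\le F(D)$ throughout the ball \cite[Lemma 4]{xue}. The claim is plausible, because rounding lengthens every atom. However, rounding also turns the atoms, and the argument in \cite{xue} does not account for this. We therefore ask: \emph{at which sparsity levels is the polar step harmless, and what happens at the others?}

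Related questions arise for the Muon optimizer, which, with weight decay, is stochastic Frank-Wolfe over a spectral ball \cite{sfyraki}. The non-convergence results for Muon in \cite{gonon} and \cite{parshakova} rely on constant step sizes and on nonsmooth objectives, respectively. Neither feature is present here. The closest earlier work is by Yang and Lai \cite[Example 3.1]{yang}. They observe that a linear minimization oracle (LMO) applied to the Euclidean gradient can return a direction normal to the constraint manifold, which the projection then removes. The methods of \cite{yang,solonko} accordingly use the tangential part of the gradient. The existence of a stalled point does not show that a stochastic algorithm fails, since noise drives stochastic approximation away from unstable equilibria \cite{pemantle}. We show that the stalled points can form an attracting manifold, and that they do so for the standard model of ODL. Our contributions are the following.

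\begin{itemize}
\item \textbf{Sharp Threshold for Monotonicity}: On matrices with singular values in $[\sigma,1]$, polar rounding is monotone in every dimension if and only if $\theta\ge2/(3+\sigma)$. Hence \cite[Lemma 4]{xue} holds for all $N$ exactly when $\theta\ge2/3$.
\item \textbf{A General Trapping Mechanism}: For a smooth objective, we give a condition on a critical point under which an $(N-1)$-dimensional manifold of fixed points passes through it and captures the stochastic iterates. The critical point may be a strict saddle. If it is nondegenerate, no other point of the manifold is critical.
\item \textbf{Sharp Threshold for Convergence}: For ODL, the rate $\mathcal O(\ln t/t^{1/4})$ claimed in \cite{xue} holds above $\theta=1/2-(1+o(1))/\sqrt{2N}$, even where monotonicity fails. Below this level the expected Frank-Wolfe gap does not tend to zero. The failure thus occurs in the sparse regime, for instance at $\theta=0.3$ for every $N\ge30$.
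\end{itemize}

Section \ref{sec:model} gives the model and the monotonicity threshold. Section \ref{sec:alg} analyzes the algorithm, first for general objectives and then for ODL. Section \ref{sec:app} gives examples and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section*{Notations}
\noindent\begin{tabular}{ll}
$\OO$ & Real orthogonal group\\
$\|\cdot\|$ & Euclidean norm of a vector, spectral norm of a matrix\\
$\|\cdot\|_F$, $\|\cdot\|_*$, $\langle\cdot,\cdot\rangle$ & Frobenius norm, nuclear norm, Euclidean inner product\\
$W_{i,:}$, $e_i$, $\mathbf 1$, $\odot$ & Row $i$ of $W$, basis vector, all-one vector, entrywise product\\
$\sym(A)$, $\skw(A)$ & $(A+A^T)/2$ and $(A-A^T)/2$\\
$\Pol(A)$ & Orthogonal $Q$ with $A=Q(A^TA)^{1/2}$ (any measurable choice if $A$ is singular)\\
$\mathcal F_t$, $\E_t$ & History up to time $t$, and expectation given that history
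\end{tabular}

\section{Signal Model and Problem Formulation}\label{sec:model}
\subsection{Signal Model}
The samples are independent copies of $y=D^{true}x$ with $D^{true}\in\OO$. The code $x$ is the entrywise product of a standard Gaussian vector and an independent vector $b$ of i.i.d.\ Bernoulli$(\theta)$ entries, where $0<\theta<1$. A mini-batch of $M_t\ge1$ samples arrives at time $t$.

Put $W=D^TD^{true}$ and $\nu=2\sqrt{2/\pi}$. Conditioning on $b$ gives $F(D)=-3\theta\nu\,\Phi(W)$, where
\begin{equation}
\Phi(W)=\frac1{3\theta}\sum_{i=1}^N\E\|b\odot W_{i,:}\|^3 .
\end{equation}
Problem \eqref{eq:P} thus maximizes the convex function $\Phi$. The dictionary is recovered when $W$ is a sign-permutation matrix. One sample gives the unbiased gradient estimate $h(Wx)x^T/(\theta\nu)$, where $h(z)=z\odot|z|$.

\subsection{The Algorithm and Its Stationarity Measure}
For an objective $f$ to be maximized, let $G_0=0$, $W_0\in\OO$, $\rho_t=4(t+1)^{-1/2}$ and $\gamma_t=2(t+2)^{-3/4}$. The iteration is
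\begin{equation}\label{eq:alg}
\begin{aligned}
G_t&=(1-\rho_t)G_{t-1}+\rho_t\big(\nabla f(W_{t-1})+\xi_t\big)&&\text{(gradient approximation)},\\
S_t&=\Pol(G_t)&&\text{(LMO)},\\
W_t&=\Pol\big((1-\gamma_t)W_{t-1}+\gamma_tS_t\big)&&\text{(variable update)},
\end{aligned}
\end{equation}
where $\xi_t$ is the error of the mini-batch gradient. The polar factor commutes with transposition and orthogonal multiplication, and it ignores positive scaling. Hence \eqref{eq:alg} with $f=\Phi$ is \cite[Algorithm 2]{xue} written in the variable $W$.

For $W\in\OO$, define the multiplier and the Frank-Wolfe gap by
\[
\Lambda(W)=W^T\nabla f(W),\qquad g(W)=\max_{\|S\|\le1}\langle\nabla f(W),S-W\rangle=\|\Lambda(W)\|_*-\Tr\Lambda(W).
\]
The point $W$ is \emph{critical} on the group if and only if $\Lambda(W)$ is symmetric. The gap vanishes if and only if $\Lambda(W)$ is also positive semidefinite. The bound on $\inf_{s\le t}\E g(W_{s-1})$ in \cite{xue} is derived from a bound on the weighted average
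\[
\bar g_t=\frac{\sum_{s\le t}\gamma_s\,\E g(W_{s-1})}{\sum_{s\le t}\gamma_s},
\]
which we take as the measure of convergence.

\subsection{Monotonicity of Polar Rounding}
\begin{theorem}[Threshold for Monotonicity]\label{thm:mono}
Let $0\le\sigma<1$. The inequality $\Phi(\Pol(W))\ge\Phi(W)$ holds for all $N$ and all $W$ with singular values in $[\sigma,1]$ if and only if $\theta\ge2/(3+\sigma)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:mono}.\end{proof}

\begin{remark}
The extremal matrices are $I-\tau vv^T$ with $v=\mathbf 1/\sqrt N$ and $1<\tau<2$. They have one negative eigenvalue, so rounding moves them away from the optimum $I$, to the reflection
\begin{equation}\label{eq:Q}
Q_\star=I-\tfrac2N\mathbf 1\mathbf 1^T .
\end{equation}
The case $\sigma=0$ gives the threshold $2/3$. The matrices rounded in \eqref{eq:alg} have singular values at least $1-2\gamma_t\to1$, which suggests that the threshold for the algorithm is $1/2$.
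\end{remark}

\section{Convergence and Trapping of the Frank-Wolfe-Based Algorithm}\label{sec:alg}
\subsection{General Objectives on the Orthogonal Group}
\begin{assum}\label{as}
The function $f$ has a locally Lipschitz Hessian on $\mathbb R^{N\times N}$. Moreover, $\E_{t-1}\xi_t=0$ and $\E_{t-1}\|\xi_t\|_F^2\le V$ for a constant $V$.
\end{assum}

The first result replaces monotonicity by a weaker, infinitesimal condition.

\begin{theorem}[Convergence Without Monotonicity]\label{thm:conv}
Under Assumption \ref{as}, if $\sym\Lambda(W)\succeq0$ for all $W\in\OO$, then $\bar g_t=\mathcal O(\ln t/t^{1/4})$.
\end{theorem}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

To see what can go wrong otherwise, define, wherever $\nabla f(W)$ is invertible,
\[
U(W)=W^T\Pol(\nabla f(W)),\qquad K(W)=\skw U(W).
\]
If $W\in\OO$ and $K(W)=0$, then $(1-\gamma)I+\gamma U(W)$ is symmetric positive definite for $0\le\gamma<1/2$. A step with the exact gradient therefore returns $W$ itself. A zero gap means $U(W)=I$, but the iteration also stops when $U(W)$ is a reflection. There is an $(N-1)$-dimensional family of reflections.

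\begin{defn}[Trapping Point]\label{def:trap}
Let $N\ge3$. A critical point $Q\in\OO$ is a trapping point if the following hold.
\begin{enumerate}
\item $\Lambda(Q)$ has $N-1$ positive eigenvalues and one negative eigenvalue $-\lambda$, with unit eigenvector $v$.
\item The Hessian $\mathcal H(A)=\frac{d^2}{ds^2}f(Qe^{sA})|_{s=0}$ is negative for every skew-symmetric $A\ne0$ with $Av=0$.
\end{enumerate}
\end{defn}

Nothing is required of the Hessian in the other $N-1$ directions, and all of them may be directions of ascent.

\begin{theorem}[An Attracting Manifold of Spurious Fixed Points]\label{thm:trap}
Under Assumption \ref{as}, every trapping point $Q$ has an open neighborhood $\mathcal N$ in $\OO$ with the following properties.
\begin{enumerate}
\item The set $\mathcal M=\{W\in\mathcal N:K(W)=0\}$ is a $C^1$ manifold of dimension $N-1$ through $Q$, and $g\ge\lambda$ on $\mathcal M$. If $\mathcal H$ is nondegenerate, then $Q$ is the only critical point in $\mathcal M$.
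\item For all $\bar W\in\mathcal M$ and $\epsilon,R>0$, there are $\eta>0$ and $T_0$, depending on the noise only through $V$, such that the following holds for each $T\ge T_0$. On the event that $\|W_T-\bar W\|_F\le\eta$ and $\|G_T\|_F\le R$, with probability at least $1-\epsilon$ given $\mathcal F_T$, the iterates converge to a point of $\mathcal M$ within Frobenius distance $\epsilon$ of $\bar W$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:trap}.\end{proof}

\subsection{The Online ODL Problem}
Now let $f=\Phi$. Assumption \ref{as} holds for all mini-batch sizes, because $w\mapsto\|w\|^3$ has a Lipschitz Hessian and $\E\|x\|^6<\infty$. The next two lemmas verify the hypotheses of Theorems \ref{thm:conv} and \ref{thm:trap} on the two sides of the threshold.

\begin{lemma}[Lower Bound on the Multiplier]\label{lem:mult}
For all $N$, $\theta$ and $W\in\OO$, we have $\sym\Lambda(W)\succeq(2\theta-1)I$. Moreover, as $N\to\infty$, uniformly over $W\in\OO$ and $\frac12-\frac1{\sqrt{2N}}\le\theta\le\frac12$,
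\[
\sym\Lambda(W)\succeq\Big(2\theta-1+(1-o(1))\sqrt{2/N}\Big)I .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:mult}.\end{proof}

\begin{lemma}[The Reflection Is a Trapping Saddle]\label{lem:refl}
Let $N\ge5$ and $a=1-2/N$, and suppose that
\begin{equation}\label{eq:cond}
\frac{a^2}{1+a}>\theta+\frac{2(1-\theta)}N\sqrt{1+(N-2)\theta}.
\end{equation}
Then $Q_\star$ is a trapping point of $\Phi$. Its Hessian is nondegenerate and has exactly $N-1$ positive eigenvalues.
\end{lemma}
\begin{proof}See Appendix \ref{app:refl}.\end{proof}

The third lemma shows that no initialization avoids the trap.

\begin{lemma}[Reachability]\label{lem:reach}
Fix the initialization and the mini-batch sizes. One of the two components of $\OO$ has the following property. For every $\bar W$ in it, every $\eta>0$ and every $T_0$, there is $T\ge T_0$ such that $\|W_T-\bar W\|_F\le\eta$ and $\|G_T\|_F\le1$ with positive probability.
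\end{lemma}
\begin{proof}See Appendix \ref{app:reach}.\end{proof}

\begin{theorem}[Threshold for Convergence]\label{thm:main}
Run \eqref{eq:alg} with $f=\Phi$, any mini-batch sizes, and any $W_0\in\OO$ independent of the data.
\begin{enumerate}
\item If $\theta\ge1/2$, then $\bar g_t=\mathcal O(\ln t/t^{1/4})$ for every $N$.
\item Suppose that $N\ge5$ and \eqref{eq:cond} holds, as is the case when $\theta\le1/2-2/\sqrt N$. Then, with positive probability, $W_t$ converges to a point that is not critical on $\OO$ and has Frobenius distance at least $1$ from every sign-permutation matrix. Moreover, $\liminf_t\E g(W_t)>0$ and $\liminf_t\bar g_t>0$.
\item For every $\epsilon>0$ and all $N\ge N_0(\epsilon)$, the conclusion of 1) holds if $\theta\ge\frac12-\frac{1-\epsilon}{\sqrt{2N}}$, and the conclusion of 2) holds if $\theta\le\frac12-\frac{1+\epsilon}{\sqrt{2N}}$.
\end{enumerate}
\end{theorem}
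\begin{proof}
Part 1) and the first half of 3) follow from Lemma \ref{lem:mult} and Theorem \ref{thm:conv}.

For 2), changing the sign of one row of $W$ preserves $\Phi$ and $\Lambda$. By Lemma \ref{lem:refl}, each component of $\OO$ therefore contains a nondegenerate trapping point $Q$ whose entries have modulus at most $a$. Every sign-permutation matrix $\Xi$ satisfies $\|Q-\Xi\|_F^2\ge2N-2Na=4$. Take $Q$ in the component given by Lemma \ref{lem:reach}, and take $\bar W\in\mathcal M$ with $0<\|\bar W-Q\|_F<1/2$. Combine Lemma \ref{lem:reach} with Theorem \ref{thm:trap}, using $R=1$ and $\epsilon=\|\bar W-Q\|_F/2$. With positive probability, $W_t$ converges to a point of $\mathcal M\setminus\{Q\}$ within distance $1$ of $Q$. This point is not critical and its gap is at least $\lambda$. Fatou's lemma gives $\liminf\E g(W_t)>0$, and then $\sum\gamma_t=\infty$ gives $\liminf\bar g_t>0$.

It remains to check \eqref{eq:cond}. Since $a^2/(1+a)\ge1/2-2/N$ and $\sqrt{1+(N-2)\theta}\le1+\sqrt{N\theta}$, it suffices that
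\[
\tfrac12-\theta>\tfrac4N+2(1-\theta)\sqrt{\theta/N}.
\]
If $\theta\le1/2-2/\sqrt N$, then $N>16$, and this holds because $2(1-\theta)\sqrt\theta<1$. If $1/2-2/\sqrt N<\theta<1/2$, the right side equals $1/\sqrt{2N}+\mathcal O(1/N)$. This proves the second half of 3).
\end{proof}

\begin{remark}[The Smallest Shift That Removes the Trap]
Let $\theta<1/2$. As in shifted power methods \cite{kolda}, one can add $\alpha W_{t-1}$ to each mini-batch gradient. This replaces $\Phi$ by $\Phi+\frac\alpha2\|W\|_F^2$, which changes the objective on $\OO$ by a constant and changes $\Lambda$ to $\Lambda+\alpha I$. If $\alpha\ge1-2\theta$, Theorem \ref{thm:conv} applies to the shifted objective in every dimension. If $0\le\alpha<1-2\theta$, then $Q_\star$ is still a trapping point for large $N$, because \eqref{eq:lam} below gives $\liminf_N\lambda\ge1-2\theta$. The smallest shift that works in all dimensions is therefore $1-2\theta$.
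\end{remark}

\section{Application Examples}\label{sec:app}
\subsubsection*{Example 1 (Dictionaries of Moderate Size)}
For $\theta<1/2$, the left side of \eqref{eq:cond} increases with $N$ and the right side decreases. At $(N,\theta)=(10,0.1)$ the two sides are about $0.356$ and $0.341$. At $(30,0.3)$ they are about $0.451$ and $0.443$. So the trap is present for all $N\ge10$ when $\theta=0.1$, and for all $N\ge30$ when $\theta=0.3$. For $N=10$, the recovery error $1-N^{-1}\sum_{ij}W_{ij}^4$ used in \cite{xue} equals $0.576$ at $Q_\star$. The default setting of the synthetic experiments in \cite{xue}, $(N,\theta)=(10,0.3)$, does not satisfy \eqref{eq:cond}.

\subsubsection*{Example 2 (Orthogonalize, Project and Retract)}
The proofs of Theorems \ref{thm:conv} and \ref{thm:trap} use the variable update only through $W_t\in\OO$ and the expansion \eqref{eq:step} below. Both theorems therefore also hold if $\gamma_tS_t$ is projected onto the tangent space and any smooth retraction is applied. The OrthMuon optimizer \cite{hu} has this structure for square blocks. It uses constant momentum and an approximate polar factor, which our theorems do not cover.

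\section{Conclusion}\label{sec:con}
The polar step in online ODL has two sharp dimension-free thresholds: $\theta=2/3$ for monotonicity and $\theta=1/2$ for convergence. For sparser codes in high dimension, the step creates an attracting manifold of non-critical points. Two questions remain open here. We have shown that the failure probability from a random start is positive, but we have not estimated its size. Above the threshold we have proved a vanishing Frank-Wolfe gap, which is weaker than recovery of the dictionary.

\appendices
\section{Auxiliary Lemmas}
In this appendix and in Appendices \ref{app:conv} and \ref{app:trap}, $C$ and $\mathcal O(\cdot)$ denote deterministic constants that do not depend on $t$ or $T$.

\begin{lemma}\label{lem:grad}
Let $X_i=\|b\odot W_{i,:}\|^2$, $m_i=\E\sqrt{X_i}$ and $d_{ij}=\E[\sqrt{X_i}\mid b_j=1]-\E[\sqrt{X_i}\mid b_j=0]$. Then
\[
\E[b_j\sqrt{X_i}]=\theta\big(m_i+(1-\theta)d_{ij}\big),\qquad \nabla\Phi(W)_{ij}=W_{ij}\,\E[\sqrt{X_i}\mid b_j=1]=W_{ij}\big(m_i+(1-\theta)d_{ij}\big).
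\]
Moreover, $0\le d_{ij}\le|W_{ij}|$ and $m_i\ge\theta\|W_{i,:}\|$.
\end{lemma}
\begin{proof}
The identities follow by differentiating and conditioning on $b_j$. The bound on $d_{ij}$ follows from $0\le\sqrt{s+W_{ij}^2}-\sqrt s\le|W_{ij}|$. The bound on $m_i$ follows by taking expectations in $X_i\le\|W_{i,:}\|\sqrt{X_i}$.
\end{proof}

The second estimate in the next lemma is the standard one for averaged gradients \cite{mokhtari}.

\begin{lemma}\label{lem:step}
Let $\Delta_t=G_t-\nabla f(W_{t-1})$. Under Assumption \ref{as},
\begin{align}
W_t&=W_{t-1}+\gamma_tW_{t-1}\skw(W_{t-1}^TS_t)+\mathcal O(\gamma_t^2),\label{eq:step}\\
\E_t\|\Delta_{t+1}\|_F^2&\le(1-\rho_{t+1})\|\Delta_t\|_F^2+C/t\qquad(t\ge15).\label{eq:err}
\end{align}
Consequently, $\E\|\Delta_t\|_F^2=\mathcal O(t^{-1/2})$.
\end{lemma}
\begin{proof}
We have $W_t=W_{t-1}\Pol(I+\gamma_t(W_{t-1}^TS_t-I))$. The polar factor is bounded, and it is smooth near $I$ with derivative $\skw$ at $I$. This gives \eqref{eq:step}. Next, put $E_t=\nabla f(W_{t-1})-\nabla f(W_t)=\mathcal O(\gamma_t)$. Then
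\begin{equation}\label{eq:rec}
\Delta_{t+1}=(1-\rho_{t+1})(\Delta_t+E_t)+\rho_{t+1}\xi_{t+1}.
\end{equation}
For $\rho=\rho_{t+1}<1$, use $\|\Delta_t+E_t\|_F^2\le\|\Delta_t\|_F^2/(1-\rho)+\|E_t\|_F^2/\rho$ and $\E_t\xi_{t+1}=0$. This gives \eqref{eq:err}, since $\gamma_t^2/\rho$ and $\rho^2$ are $\mathcal O(1/t)$. The last claim follows by induction.
\end{proof}

\section{Proof of Theorem \ref{thm:mono}}\label{app:mono}
\emph{Necessity.} Let $\theta<2/(3+\sigma)$, and choose $\tau\in(1+\sigma,2)$ with $\theta(2+\tau)<2$. The matrix $W_\tau=I-\frac\tau N\mathbf 1\mathbf 1^T$ has singular values $1$ and $\tau-1>\sigma$, and its polar factor is $W_2=Q_\star$. If $b_i=1$, then $X_i=1-2\tau/N+\tau^2N^{-2}\sum_jb_j$. If $b_i=0$, then $X_i\le4/N$. Hence, as $N\to\infty$,
\[
\Phi(W_\tau)=\tfrac N3+\tfrac12(\theta\tau^2-2\tau)+\mathcal O(N^{-1/2}),
\]
and the same formula holds at $\tau=2$. Thus $\Phi(W_\tau)-\Phi(W_2)\to\frac12(2-\tau)(2-\theta(2+\tau))>0$.

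\emph{Sufficiency.} Put $\kappa=(1-\theta)(1-\sigma)$. The hypothesis is equivalent to $\theta(1-\sigma^2)\ge2\kappa$, and it implies $\theta>1/2$. Write $W=QP$ with $Q=\Pol(W)$ and $\sigma I\preceq P\preceq I$. The matrix $P$ is a convex combination of matrices $I-(1-\sigma)\Pi$ with $\Pi$ an orthogonal projection. Since $\Phi$ is convex, it suffices to prove $\Phi(Q)\ge\Phi(W)$ when
\[
W=Q-(1-\sigma)Z,\qquad Z=Q\Pi .
\]
Let $r_i\le1$ and $c_j$ be the squared norms of row $i$ and column $j$ of $Z$. Since $Z_{ij}=\langle\Pi Q^Te_i,\Pi e_j\rangle$,
\begin{equation}\label{eq:Z}
2|Z_{ij}|\le r_i+c_j .
\end{equation}
Put $\bar c_i=\sum_jW_{ij}^2c_j$ and $Y_i=\|b\odot Q_{i,:}\|^2$, and let $X_i,m_i,d_{ij}$ refer to $W$. We claim that
\begin{equation}\label{eq:row}
\Theta_i:=\tfrac2{3\theta}\,\E\big[Y_i^{3/2}-X_i^{3/2}\big]\ge\kappa(r_i-\bar c_i).
\end{equation}
The columns of $W$ have norm at most $1$, so $\sum_i\bar c_i\le\sum_jc_j=\sum_ir_i$. Summing \eqref{eq:row} over $i$ therefore proves the theorem.

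To prove \eqref{eq:row}, let $s=1-\|W_{i,:}\|^2=(1-\sigma^2)r_i$. Then $\theta s\ge2\kappa r_i$.

Suppose first that $s>8/9$. Jensen's inequality gives $\E Y_i^{3/2}\ge\theta^{3/2}$, while $\E X_i^{3/2}\le\theta\|W_{i,:}\|^3\le\theta/27$. Hence $\Theta_i\ge\frac23(\sqrt\theta-\frac1{27})\ge\frac\theta2\ge\kappa r_i$.

Now suppose that $s\le8/9$. The second derivative of $u^{3/2}$ is at least $3/4$ on $(0,1]$, so
\[
Y_i^{3/2}-X_i^{3/2}\ge\tfrac32\sqrt{X_i}\,(Y_i-X_i)+\tfrac38(Y_i-X_i)^2 .
\]
Since $\E(Y_i-X_i)=\theta s$, Lemma \ref{lem:grad} and Jensen's inequality give
\[
\Theta_i\ge\theta s\big(\sqrt{1-s}+\tfrac s4\big)+(1-\theta)\sum_jd_{ij}(Q_{ij}^2-W_{ij}^2).
\]
For $s\le8/9$ we have $\sqrt{1-s}\ge1-3s/4$. The first term is therefore at least $\kappa r_i(2-s)$. In the second term, use $Q_{ij}^2-W_{ij}^2\ge2(1-\sigma)W_{ij}Z_{ij}$, then $0\le d_{ij}\le|W_{ij}|$, and then \eqref{eq:Z}. This term is at least
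\[
-\kappa\sum_jW_{ij}^2(r_i+c_j)=-\kappa\big(r_i(1-s)+\bar c_i\big).
\]
Adding the two bounds gives \eqref{eq:row}.\qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Write $\Lambda=\Lambda(W_{t-1})$ and $\hat U=W_{t-1}^TS_t$. We have $\skw\hat U=(\hat U-I)+(I-\sym\hat U)$, and both $I-\sym\hat U$ and $\sym\Lambda$ are positive semidefinite. Using also $\langle G_t,S_t\rangle=\|G_t\|_*$, we get
\[
\langle\Lambda,\skw\hat U\rangle\ge\langle\nabla f(W_{t-1}),S_t-W_{t-1}\rangle\ge g(W_{t-1})-2\|\Delta_t\|_* .
\]
By \eqref{eq:step} and smoothness,
\[
f(W_t)\ge f(W_{t-1})+\gamma_tg(W_{t-1})-2\gamma_t\|\Delta_t\|_*-C\gamma_t^2 .
\]
Lemma \ref{lem:step} gives $\gamma_t\E\|\Delta_t\|_*=\mathcal O(1/t)$, and $f$ is bounded on $\OO$. Summing yields $\sum_{s\le t}\gamma_s\E g(W_{s-1})=\mathcal O(\ln t)$. Finally, $\sum_{s\le t}\gamma_s$ is of order $t^{1/4}$.\qed

\section{Proof of Theorem \ref{thm:trap}}\label{app:trap}
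Part 2) is a lock-in estimate in the spirit of \cite{benaim,borkar}. We prove it directly, because we need convergence to a single point of a manifold of equilibria in the presence of gradient averaging.

\emph{Step 1: The derivative of $K$ at $Q$.} Put $\Pi=I-vv^T$ and $J=I-2vv^T$. The polar decomposition of $\Lambda(Q)$ is $JH$, where $H\succ0$ commutes with $\Pi$. In particular, $U(Q)=J$ and $K(Q)=0$. Equip the skew-symmetric matrices with the inner product $\langle A,B\rangle_H=\langle AH,B\rangle$ and its norm $|\cdot|$. The map $\mathcal PA=\Pi A\Pi$ is the orthogonal projection onto $\{A:Av=0\}$ in this inner product.

Let $A=\mathcal PA$, and write the polar decomposition of $\Lambda(Qe^{sA})$ as $U(s)H(s)$. Primes denote derivatives at $s=0$. We have $U'=J\Omega$ for a skew-symmetric $\Omega$, so
\[
K'=\tfrac12(J\Omega+\Omega J)=\Pi\Omega\Pi,\qquad \Pi\Lambda'\Pi=K'H+\Pi H'\Pi .
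\]
Since $\frac d{ds}f(Qe^{sA})=\langle\Lambda(Qe^{sA}),A\rangle$ and $H'$ is symmetric,
\[
\mathcal H(A)=\langle\Lambda',A\rangle=\langle K',A\rangle_H .
\]
Thus $A\mapsto \mathrm DK(Q)[QA]$ maps the range of $\mathcal P$ to itself and has a negative definite quadratic form there. On all skew-symmetric matrices, define
\[
\mathcal BA=\mathrm DK(Q)[Q\,\mathcal PA]-(A-\mathcal PA).
\]
Then $\langle\mathcal BA,A\rangle_H\le-3c|A|^2$ for some $c>0$. For all small $\gamma>0$, it follows that
\begin{equation}\label{eq:contr}
|A+\gamma\mathcal BA|\le(1-2c\gamma)|A| .
\end{equation}

\emph{Step 2: The determinant suppresses the other directions.} For $W\in\OO$ near $Q$, the orthogonal matrix $U(W)$ has determinant $-1$. It therefore has a unit eigenvector $u$ with eigenvalue $-1$, and $K(W)u=0$. Moreover, $2\Pi u=(J-U(W))u\to0$ as $W\to Q$, so $u$ approaches $\pm v$. Hence
\begin{equation}\label{eq:small}
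|K(W)-\mathcal PK(W)|\le o(1)\,|K(W)|\qquad(W\to Q).
\end{equation}
In particular, $K$ and $\mathcal PK$ have the same zeros near $Q$. By Step 1, $\mathcal PK$ is a submersion at $Q$ onto a space of dimension $\binom{N-1}2$. Its zero set near $Q$ is thus a manifold of dimension $\binom N2-\binom{N-1}2=N-1$. Also $g(Q)=2\lambda$, and nondegenerate critical points are isolated. This proves 1) for small $\mathcal N$.

Shrink $\mathcal N$ so that $\nabla f$ is invertible on its closure. By \eqref{eq:small} and the continuity of $\mathrm DK$, we may also assume that
\begin{equation}\label{eq:lin}
\big|\mathrm DK(W)[WK(W)]-\mathcal BK(W)\big|\le c\,|K(W)|\qquad(W\in\mathcal N).
\end{equation}

\emph{Step 3: Summation by parts.} Put $K_t=K(W_t)$ and
\[
\beta_t=\frac{\gamma_t}{\rho_{t+1}}=\tfrac12(t+2)^{-1/4},\qquad \delta_t=\gamma_t\big(\beta_t^2+\|\Delta_t\|_F^2+\|\Delta_{t+1}\|_F^2\big).
\]
The quantities $\gamma_t^2$, $\gamma_t\beta_t\|\Delta_t\|_F$ and $\gamma_t\beta_t\|\Delta_{t+1}\|_F$ are all $\mathcal O(\delta_t)$.

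Suppose that $t$ is large and $W_{t-1}\in\mathcal N$. Expand $S_t=\Pol(\nabla f(W_{t-1})+\Delta_t)$ to first order in $\Delta_t$. The remainder is $\mathcal O(\|\Delta_t\|_F^2)$ for every $\Delta_t$, because the polar factor is smooth at invertible matrices and bounded everywhere. Since $\mathrm DK$ is Lipschitz near $\mathcal N$, \eqref{eq:step} gives
\begin{align}
W_t-W_{t-1}&=\gamma_tW_{t-1}K_{t-1}+\gamma_tL_t\Delta_t+\mathcal O(\delta_t),\label{eq:W}\\
K_t-K_{t-1}&=\gamma_t\mathrm DK(W_{t-1})[W_{t-1}K_{t-1}]+\gamma_t\tilde L_t\Delta_t+\mathcal O(\delta_t).\label{eq:K}
\end{align}
Here $L_t=L(W_{t-1})$ and $\tilde L_t=\tilde L(W_{t-1})$ are linear maps with Lipschitz dependence on $W_{t-1}$, and $\tilde L_t$ takes skew-symmetric values. Extend $L$ and $\tilde L$ to Lipschitz functions on $\OO$, so that $L_t$ and $\tilde L_t$ are defined for all $t$.

The terms $\gamma_t\Delta_t$ need not be absolutely summable. To handle them, rewrite \eqref{eq:rec} as
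\[
\gamma_t\Delta_t=\beta_t(\Delta_t-\Delta_{t+1})+\beta_t(1-\rho_{t+1})E_t+\gamma_t\xi_{t+1}.
\]
We have $\beta_{t+1}L_{t+1}-\beta_tL_t=\mathcal O(\beta_t\gamma_t)$. By \eqref{eq:W}, we also have $\beta_tE_t=\mathcal O(\beta_t\gamma_t|K_{t-1}|+\delta_t)$. With $R_{t-1}=\beta_tL_t\Delta_t$, it follows that
\begin{equation}\label{eq:abel}
\gamma_tL_t\Delta_t=R_{t-1}-R_t+\gamma_tL_t\xi_{t+1}+\mathcal O(\beta_t\gamma_t|K_{t-1}|+\delta_t).
\end{equation}
The same identity holds for $\tilde L_t$, with $\tilde R_{t-1}=\beta_t\tilde L_t\Delta_t$.

\emph{Step 4: The total effect of the noise is small.} Condition on $\mathcal F_T$, with $T$ large and $\|G_T\|_F\le R$. Constants may now depend on $R$. Define $P_T=0$ and $P_t=(I+\gamma_t\mathcal B)P_{t-1}+\gamma_t\tilde L_t\xi_{t+1}$, and put
\[
Z_T=\sum_{t>T}\big(\delta_t+\gamma_t|P_{t-1}|\big)+\sup_{t>T}\beta_t\|\Delta_t\|_F+\sup_{t>T}\Big\|\sum_{s=T+1}^t\gamma_sL_s\xi_{s+1}\Big\|_F .
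\]
We claim that $Z_T\to0$ in probability as $T\to\infty$, uniformly in the state at time $T$.

First, $\beta_t$ decreases, so \eqref{eq:err} gives
\[
\E_t\big[\beta_{t+1}\|\Delta_{t+1}\|_F^2\big]\le\beta_t\|\Delta_t\|_F^2-\gamma_t\|\Delta_t\|_F^2+Ct^{-5/4}.
\]
Also $\E_T\|\Delta_{T+1}\|_F^2\le C$. Summing gives $\E_T\sum_{t>T}\delta_t=\mathcal O(T^{-1/4})$. The same inequality shows that $\beta_t\|\Delta_t\|_F^2+C\sum_{s\ge t}s^{-5/4}$, $t>T$, is a nonnegative supermartingale with mean $\mathcal O(T^{-1/4})$. By the maximal inequality, its supremum is almost surely finite and tends to zero in probability as $T\to\infty$. This controls the first supremum in $Z_T$. It also shows that $R_t\to0$ almost surely.

Second, \eqref{eq:contr} and $\E_t\xi_{t+1}=0$ give $\E_T|P_t|^2\le(1-2c\gamma_t)\E_T|P_{t-1}|^2+C\gamma_t^2$. Since $\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$, induction yields $\E_T|P_t|^2=\mathcal O(\gamma_t)$. Hence $\E_T\sum_{t>T}\gamma_t|P_{t-1}|=\mathcal O(T^{-1/8})$.

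Third, the martingale $\sum_s\gamma_sL_s\xi_{s+1}$ has total variance $\mathcal O(T^{-1/2})$. It converges almost surely, and Doob's inequality controls its supremum. The claim follows.

\emph{Step 5: Conclusion.} Decrease $\epsilon$ if necessary so that the closed $\epsilon$-ball about $\bar W$ in $\OO$ lies in $\mathcal N$, and let $\eta<\epsilon$. Let $\tau$ be the first time after $T$ at which $W_t$ is outside this ball. Put $Y_t=K_t+\tilde R_t-P_t$. For $T<t\le\tau$, equations \eqref{eq:contr}, \eqref{eq:lin}, \eqref{eq:K} and \eqref{eq:abel}, together with $\gamma_t|\tilde R_{t-1}|=\mathcal O(\delta_t)$, give
\[
|Y_t|\le(1-2c\gamma_t)|Y_{t-1}|+(c+C\beta_t)\gamma_t|K_{t-1}|+C\delta_t .
\]
For large $T$ we have $C\beta_t\le c/2$. Since $|Y_{t-1}|\ge|K_{t-1}|-|\tilde R_{t-1}|-|P_{t-1}|$, we obtain
\[
|Y_t|\le|Y_{t-1}|-\tfrac c2\gamma_t|K_{t-1}|+C\big(\delta_t+\gamma_t|P_{t-1}|\big).
\]
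As $K(\bar W)=0$, we have $|Y_T|\le C(\eta+Z_T)$. Summing gives
\begin{equation}\label{eq:sum}
\sum_{T<t\le\tau}\gamma_t|K_{t-1}|\le C(\eta+Z_T).
\end{equation}
Substitute \eqref{eq:abel} into \eqref{eq:W} and sum. For $T<t\le\tau$,
\[
W_t=W_T+R_T-R_t+\sum_{s=T+1}^t\gamma_sL_s\xi_{s+1}+\sum_{s=T+1}^t\mathcal O\big(\gamma_s|K_{s-1}|+\delta_s\big).
\]
Therefore $\|W_t-\bar W\|_F\le C(\eta+Z_T)$ for all such $t$. By Step 4, we can choose $\eta$ and $T_0$ so that this bound is less than $\epsilon$ with probability at least $1-\epsilon$. On that event $\tau=\infty$, and every term in the last display converges almost surely. Hence $W_t$ converges. By \eqref{eq:sum} and $\sum\gamma_t=\infty$, the limit is a zero of $K$.\qed

\section{Proof of Lemma \ref{lem:mult}}\label{app:mult}
Let $u$ be a unit vector and put $p=Wu$. The matrix $(W_{ij}^2)$ is doubly stochastic, so $\sum_{ij}W_{ij}^2(p_i^2+u_j^2)=2$. Lemma \ref{lem:grad} then gives
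\[
u^T\Lambda(W)u=p^T\nabla\Phi(W)u=2\theta-1+\sum_i\Gamma_i,\qquad \Gamma_i=(m_i-\theta)p_i^2+(1-\theta)\sum_j\Gamma_{ij},
\]
where
\begin{equation}\label{eq:Gam}
\begin{aligned}
\Gamma_{ij}&=\tfrac12W_{ij}^2(p_i^2+u_j^2)+W_{ij}d_{ij}p_iu_j\\
&\ge\tfrac12W_{ij}^2(|p_i|-|u_j|)^2+|W_{ij}|\big(|W_{ij}|-d_{ij}\big)|p_iu_j| .
\end{aligned}
\end{equation}
By Lemma \ref{lem:grad}, $m_i-\theta$ and both terms in the last line are nonnegative. This proves the first claim.

For the second claim, $\theta\to1/2$, and we must show that $\sum_i\Gamma_i\ge(\sqrt2-o(1))/\sqrt N$. We may assume that $\sum_i\Gamma_i\le2/\sqrt N$. All $o(1)$ terms below are uniform. Call row $i$ \emph{good} if $p_i\ne0$ and $\Gamma_i\le N^{-1/4}p_i^2$. The sum of $p_i^2$ over the other rows is at most $2N^{-1/4}$.

\emph{Structure of a good row.} Let $W_{ij}$ be an entry of largest modulus in a good row $i$. Let $w$ be the row with this entry set to zero, and put $s=\|w\|^2=1-W_{ij}^2$. Since $0\le X_i\le1$,
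\[
m_i-\theta=\E\big[\sqrt{X_i}-X_i\big]\ge\tfrac12\E[X_i(1-X_i)]=\tfrac12\theta(1-\theta)\Big(1-\sum_lW_{il}^4\Big)\ge\tfrac12\theta(1-\theta)s .
\]
Hence $s=o(1)$. Next, $\Gamma_{ij}=o(p_i^2)$. The first line of \eqref{eq:Gam} then forces $W_{ij}p_iu_j<0$, and the second forces $|u_j|=(1+o(1))|p_i|$. Consequently,
\begin{equation}\label{eq:two}
\langle w,u\rangle=p_i-W_{ij}u_j=(2+o(1))p_i .
\end{equation}

\emph{All entries of $u$ are small.} By \eqref{eq:two}, $|p_i|\le\sqrt s=o(1)$ on good rows. Thus $\|p\|_\infty=o(1)$. For every column $l$, \eqref{eq:Gam} gives $\sum_iW_{il}^2(|p_i|-|u_l|)^2=o(1)$. Since $\sum_iW_{il}^2=1$, we get $\|u\|_\infty=o(1)$.

\emph{Contribution of a good row.} Put $\ell=\E\|b\odot w\|$. As in Lemma \ref{lem:grad}, $\ell\ge\theta\sqrt s$, so $s=o(\ell)$. Conditioning on $b_j$ gives $m_i\ge\theta(1-s)+(1-\theta)\ell$ and $d_{ij}\le1-\ell$. In particular, $|W_{ij}|-d_{ij}\ge\ell-s$. Using the last term of \eqref{eq:Gam}, we obtain
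\[
\Gamma_i\ge\big(2(1-\theta)-o(1)\big)\ell p_i^2=(1-o(1))\,\ell p_i^2 .
\]
The variable $\|b\odot u\|^2$ has mean $\theta$ and variance at most $\theta\|u\|_\infty^2$. Hence $\E\big|\|b\odot u\|-\sqrt\theta\big|\le\|u\|_\infty$. By the Cauchy-Schwarz inequality,
\[
\theta|\langle w,u\rangle|\le\E\big[\|b\odot w\|\,\|b\odot u\|\big]\le\sqrt\theta\,\ell+\sqrt s\,\|u\|_\infty=(\sqrt\theta+o(1))\ell .
\]
With \eqref{eq:two}, this gives $\ell\ge(\sqrt2-o(1))|p_i|$, and so $\Gamma_i\ge(\sqrt2-o(1))|p_i|^3$. Finally, H\"older's inequality gives
\[
\sum_{i\text{ good}}|p_i|^3\ge N^{-1/2}\Big(\sum_{i\text{ good}}p_i^2\Big)^{3/2}=(1-o(1))N^{-1/2},
\]
which proves the second claim.\qed

\section{Proof of Lemma \ref{lem:refl}}\label{app:refl}
\emph{The multiplier.} Put $\zeta=2/N$ and $v=\mathbf 1/\sqrt N$. The matrix $Q_\star$ has diagonal entries $a$ and off-diagonal entries $-\zeta$. At $Q_\star$, let $\mu_1=\E[\sqrt{X_1}\mid b_1=1]$ and $\mu_2=\E[\sqrt{X_1}\mid b_2=1]$. Lemma \ref{lem:grad} and symmetry give
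\[
\nabla\Phi(Q_\star)=\lambda_+I-2\mu_2vv^T,\qquad\lambda_+=a\mu_1+\zeta\mu_2>0 .
\]
Thus $\Lambda(Q_\star)$ is symmetric. It has the eigenvalue $\lambda_+$ on $v^\perp$ and the eigenvalue $-\lambda$ on $v$, where $\lambda=\lambda_+-2\mu_2=a\mu_1-(1+a)\mu_2$. Clearly $\mu_1\ge a$. Conditioning on $b_1$ and using Jensen's inequality, we get $\mu_2\le\theta+(1-\theta)\zeta\sqrt{1+(N-2)\theta}$. By \eqref{eq:cond},
\begin{equation}\label{eq:lam}
\lambda\ge a^2-(1+a)\Big(\theta+(1-\theta)\zeta\sqrt{1+(N-2)\theta}\Big)>0 .
\end{equation}

\emph{Rotations that fix $v$.} Let $A$ be skew-symmetric with $Av=0$. Then $Q_\star e^{sA}=Q_\star+sA+s^2A^2/2+\cdots$, and
\[
\mathcal H(A)=\frac1\theta\sum_i\E\Big[\sqrt{X_i}\sum_jb_jA_{ij}^2+\frac{\big(\sum_jb_j(Q_\star)_{ij}A_{ij}\big)^2}{\sqrt{X_i}}\Big]+\langle\nabla\Phi(Q_\star),A^2\rangle ,
\]
where $b=0$ contributes zero. Since $A_{ii}=0$, the first term contributes $\mu_2\|A\|_F^2$. The last term is $-\lambda_+\|A\|_F^2$. The numerator of the middle term is $\zeta^2(\sum_jb_jA_{ij})^2$, and $\sqrt{X_i}\ge\zeta$ whenever this is nonzero. The rows of $A$ sum to zero, so $\E(\sum_jb_jA_{ij})^2=\theta(1-\theta)\|A_{i,:}\|^2$. The middle term thus contributes at most $\zeta\|A\|_F^2\le\mu_2\|A\|_F^2$. Altogether,
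\[
\mathcal H(A)\le(2\mu_2-\lambda_+)\|A\|_F^2=-\lambda\|A\|_F^2 .
\]
Hence $Q_\star$ is a trapping point.

\emph{Directions that move $v$.} Let $z\ne0$ satisfy $\sum_iz_i=0$. Consider the reflections $I-2v(s)v(s)^T$ with $v_i(s)=\sqrt{1/N+sz_i}$. As $z$ varies, their tangents at $s=0$ are the nonzero vectors of an $(N-1)$-dimensional space. Along such a curve,
\[
X_i=b_i+4v_i(s)^2(\omega-b_i),\qquad\omega=\sum_jb_jv_j(s)^2 .
\]
So $X_i''=8z_i\omega'$, where $\omega'=\sum_jb_jz_j$. At $s=0$, $X_i$ equals $x_0=4\omega/N$ if $b_i=0$, and it equals $x_1=x_0+1-4/N>x_0$ if $b_i=1$. For $b\ne0$, the convexity of $u^{3/2}$ gives
\[
\sum_i(X_i^{3/2})''\ge\tfrac32\sum_i\sqrt{X_i}\,X_i''=12\,(\omega')^2(\sqrt{x_1}-\sqrt{x_0}).
\]
The right side has positive expectation. Since $Q_\star$ is critical, the second derivative of $\Phi$ along any curve in $\OO$ equals the Hessian at its tangent. Thus $\mathcal H$ is positive definite on a space of dimension $N-1$ and negative definite on a space of complementary dimension. It is therefore nondegenerate, with exactly $N-1$ positive eigenvalues.\qed

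\section{Proof of Lemma \ref{lem:reach}}\label{app:reach}
\emph{A cone of sample gradients.} The identity is an interior point of the convex cone generated by the matrices $h(z)z^T$, $z\in\mathbb R^N$. Otherwise, separation gives $B\ne0$ with $\Tr B\le0$ and $h(z)^TBz\ge0$ for all $z$. Taking $z=e_i$ forces $B_{ii}=0$. Taking $z=e_i\pm se_j$ with $s\downarrow0$ then forces $B_{ij}=0$, a contradiction. By enclosing $I$ in a simplex inside the cone, we find vectors $z_1,\ldots,z_k$ and constants $C$ and $0<r\le1/2$ such that
\[
\|B-I\|_F\le r\quad\Longrightarrow\quad B=\sum_{l=1}^k\alpha_l\,h(z_l)z_l^T\ \text{ for some }\alpha_l\in[0,C].
\]

\emph{One move.} We may assume that $\eta\le r/2$. Let $t\ge16$ be large in terms of $\eta$. Fix any state $(W_t,G_t)$ and any $W'\in\OO$ with $\|W'-W_t\|_F\le r$. We show that, with positive probability, some later state satisfies $\|W_s-W'\|_F\le\eta$ and $\|G_s\|_F\le1$.

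Take the coefficients $\alpha_l$ for $B=W'W_t^T$, and let $R>0$. For $l=1,\ldots,k$, suppose that all codes in mini-batch $t+l$ equal $c_lW_t^Tz_l$, where $c_l\ge0$ is defined by
\[
\frac{c_l^3}{\theta\nu}\,\rho_{t+l}\prod_{l<n\le k}(1-\rho_{t+n})=R\alpha_l .
\]
By \eqref{eq:step}, the iterate moves by $\mathcal O(\gamma_t)$ during these $k$ steps, whatever the samples are. Hence
\[
G_{t+k}/R=W'+\mathcal O(\gamma_t)+\mathcal O(\|G_t\|_F/R).
\]
If the codes are only close to the stated values, the additional error can be made arbitrarily small. The law of $x$ has full support. Thus, for large $t$ and then large $R$, with positive probability $G_{t+k}$ is invertible and $S=\Pol(G_{t+k})$ satisfies $\|S-W'\|_F\le\eta/2$ and $\|S-W_{t+k}\|<1$.

Now suppose that the following mini-batches consist of zero codes. Any finite run of them has positive probability. Each step multiplies $G_{s-1}$ by $1-\rho_s\in(0,1)$, so $G_s\to0$ and $S_s=S$. Moreover, $S^TW_s=\Pol((1-\gamma_s)S^TW_{s-1}+\gamma_sI)$. Each eigenvalue $e^{\mathrm i\varphi}$ of $S^TW_{t+k}$ has $|\varphi|<\pi/2$, and a step replaces $\varphi$ by $\varphi^+=\arg((1-\gamma_s)e^{\mathrm i\varphi}+\gamma_s)$. Since $|\varphi^+|<\pi/2$ and $|\tan\varphi^+|\le(1-\gamma_s)|\tan\varphi|$, we get $W_s\to S$. A finite run therefore completes the move.

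\emph{Chaining the moves.} For $t\ge16$ we have $\gamma_t<1/2$, so $\det W_t$ no longer changes. Choose a component of $\OO$ that contains $W_{16}$ with positive probability, and let $\bar W$ lie in it. On this event, at a large time $t\ge T_0$, join $W_t$ to $\bar W$ by finitely many points of $\OO$ with consecutive distances at most $r/2$. Perform one move toward each of them in turn. With positive probability, the required state is then reached at some time after $T_0$. Since time is countable, it is reached with positive probability at some fixed $T\ge T_0$.\qed

\begin{thebibliography}{99}
\bibitem{zhai} Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, ``Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{shen} Y. Shen, Y. Xue, J. Zhang, K. B. Letaief, and V. Lau, ``Complete dictionary learning via $\ell_p$-norm maximization,'' arXiv:2002.10043, 2020.
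\bibitem{boumal} N. Boumal, ``Maximizing the 4-norm over orthogonal matrices has a benign landscape,'' \emph{Race to the Bottom} (blog), 2024, modified 2026.
\bibitem{jin} D. Jin, ``Local maxima of the entrywise $\ell_4$ norm on the orthogonal group,'' arXiv:2607.12431, 2026.
\bibitem{xue} Y. Xue and V. Lau, ``Online orthogonal dictionary learning based on Frank-Wolfe method,'' arXiv:2103.01484, 2021.
\bibitem{mokhtari} A. Mokhtari, H. Hassani, and A. Karbasi, ``Stochastic conditional gradient methods: From convex minimization to submodular maximization,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{sfyraki} M.-E. Sfyraki and J.-K. Wang, ``Lions and Muons: Optimization via stochastic Frank-Wolfe,'' arXiv preprint, 2025.
\bibitem{gonon} A. Gonon, A.-A. Mu\c{s}at, and N. Boumal, ``Insights on Muon from simple quadratics,'' arXiv:2602.11948, 2026.
\bibitem{parshakova} T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower, ``Muon does not converge on convex Lipschitz functions,'' arXiv:2605.08980, 2026.
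\bibitem{yang} K. Yang and L. Lai, ``Manifold constrained steepest descent for smooth and closed-set optimization,'' arXiv:2601.21487, 2026.
\bibitem{solonko} M. Solonko, A. Molozhavenko, and M. Rakhuba, ``Muon on the Stiefel manifold admits an exact closed-form update,'' arXiv:2608.06218, 2026.
\bibitem{pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{kolda} T. G. Kolda and J. R. Mayo, ``Shifted power method for computing tensor eigenpairs,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 32, 2011.
\bibitem{hu} K. Hu, L. Zhang, W. Yu, M. Fredrikson, and H. Hu, ``Do orthogonality constraints help language-model training beyond sphere optimization?'' arXiv:2611.00593, 2026.
\bibitem{benaim} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
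\bibitem{borkar} V. S. Borkar, ``On the lock-in probability of stochastic approximation,'' \emph{Combin. Probab. Comput.}, vol. 11, 2002.
\end{thebibliography}
\end{document}
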